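# The Price of the Reward-Gap Graph: Spectral Group Selection for Plackett–Luce Rankings Loses a Worst-Case Factor $(1+o(1))K/\log K$

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of $K$ candidates can be assessed before anyone ranks it through its reward-gap graph, whose edges carry the Fisher information of direct pairwise comparisons. Goswami (2026) proved that this graph determines the Fisher information of a complete Plackett–Luce ranking within a factor $K-1$. Choosing the best-connected group therefore loses at most that factor in the weakest score direction.

We determine how far this guarantee can be improved. As $K\to\infty$, the worst-case loss of the same rule is $(1+o(1))K/\log K$, and no rule that sees only the graphs does asymptotically better, even with randomization. The logarithm cannot come from a better constant in the operator comparison, which already loses $K/4$ at equal scores. It comes from an inequality between the inverse operators with an additive term $M$. We show that the optimal coefficient in this inequality is $(1+o(1))K/\log M$ as $M\to\infty$, uniformly in $K\ge M$. For each fixed $K$ and all sufficiently large $M$, we find the coefficient exactly.

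For large $K$, the inequality also gives an asymptotically optimal graph-based rule for dividing a budget among groups, where the unmodified graph can lose order $K$. It shows that the smallest curvature at reward range $R$, in units of the evaluator's resolution, is $(1+o(1))e^{-R}\min\{R,\log K\}$ as $R$ and $K$ both grow. All results concern Fisher information at the true scores.

## 1 Introduction

When rankings are expensive, one must decide which groups of candidates to have ranked. Under the Plackett–Luce (PL) model (Luce, 1959; Plackett, 1975), a natural measure of a group's value is the smallest nonzero eigenvalue $\gamma$ of its Fisher operator $H$. This *curvature* is the information that one ranking gives about the worst-determined score contrast.

**From a sandwich to a selection rule.** Goswami (2026) compares $H$ with the Laplacian $L$ of the reward-gap graph and proves
$$\tfrac1{K-1}L\preceq H\preceq L .$$
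The greedy rule picks the group with the largest algebraic connectivity $\lambda=\lambda_2(L)$, and so obtains at least a fraction $1/(K-1)$ of the best available curvature. That paper leaves open whether the constant can be improved. We ask what the greedy rule really guarantees, and whether a different use of the same graph could guarantee more.

**Main result.** Write $\mathcal H_n=1+\frac12+\dots+\frac1n$. For all sufficiently large $K$, the worst-case fraction $s_K$ obtained by the greedy rule satisfies
$$
\boxed{\ \frac{\log K-17\log\log K}{K}\ \le\ s_K\ \le\ \frac{\mathcal H_{K-1}}{K-1}\ }
$$
The upper bound holds for every $K\ge2$ and every rule that sees only the graphs.

The lower bound follows from a comparison of Cramér–Rao covariances. At unit resolution, for all scores and all $M$ between an absolute constant and $K$,
$$
H^+\ \preceq\ \frac{K}{\log M-14\log\log M}\,L^+ + M\,P .
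$$
Here $^+$ is the pseudoinverse and $P$ projects onto mean-zero vectors. The coefficient is optimal up to the constant multiplying $\log\log M$.

**Mirror images as a calibration.** Take $K-1$ tied candidates and one distant outlier. The graph is the same whether the outlier lies above the others or below them. A high outlier is upset when it loses to the *best* of $K-1$ rivals, while a low outlier causes an upset when it beats the *worst* of them. Under PL, the first event is about $K-1$ times as likely as a single pairwise upset, and the second only about $\mathcal H_{K-1}$ times as likely. The curvatures differ accordingly. Our main task is to show that no other score geometry is asymptotically worse.

**Why the additive term matters.** One ranking carries at most one unit of information in any direction, whereas eigenvalues of $L$ can reach $K/4$. A linear sandwich must pay for this saturation. Selection need not, since no competing group has curvature above one. The term $MP$ separates the two effects.

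**How we establish the result.** We view the ranking as a race of exponential clocks. Given a direction $v$, we flatten it over the times at which the race is crowded. This moves $v$ by a controlled amount, and the edges that survive have, in aggregate, a logarithmic factor more exposure than the worst case. Duality converts this decomposition into the covariance inequality.

## 2 Setup: Two Graphs and an Exponential Race

We measure scores in units of the evaluator's resolution $\sigma$. General $\sigma$ is recovered by replacing $r$ with $r/\sigma$ and dividing both operators by $\sigma^2$. Logarithms are natural. The constants $C,K_0,M_0,\ell_0$ and those in $O(\cdot)$ are absolute, and $C$ may change between occurrences.

A group has scores $r\in\mathbb R^K$, $K\ge2$, and weights $w_a=e^{r_a}$. A PL ranking repeatedly removes one of the remaining candidates with probability proportional to its weight. Let $p^{(i)}_a$ be the probability that stage $i$ selects $a$ given the earlier stages, which is zero if $a$ has left. With $B_{ab}=(e_a-e_b)(e_a-e_b)^\top$, the Fisher operator and the reward-gap Laplacian are
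$$
H=\sum_{a<b}h_{ab}B_{ab},\quad h_{ab}=\mathbb E\sum_i p_a^{(i)}p_b^{(i)},\qquad
L=\sum_{a<b}\kappa_{ab}B_{ab},\quad \kappa_{ab}=\frac{w_aw_b}{(w_a+w_b)^2}.
$$
Both annihilate $\mathbf 1$ and are positive definite on $V_\perp=\mathbf 1^\perp$, whose projector is $P$. Their smallest eigenvalues on $V_\perp$ are $\gamma$ and $\lambda$. We use the following bounds (Goswami, 2026, Theorems 5.3 and 5.4):
$$
\frac{\kappa_{ab}}{K-1}\le h_{ab}\le\kappa_{ab}. \tag{1}
$$
The ratio $h_{ab}/\kappa_{ab}$ is the pair's *exposure*. Note also that $\frac14e^{-|r_a-r_b|}\le\kappa_{ab}\le e^{-|r_a-r_b|}$.

The ranking has the law of the increasing order of independent exponential times $T_a$ with rates $w_a$ (Yellott, 1977; Hajek et al., 2014). For $A\subseteq[K]$ put
$$
W_A(t)=\sum_{a\in A}w_a\mathbf 1\{T_a>t\},\qquad f_a(t)=w_ae^{-w_at},\qquad f=\sum_a f_a .
$$

**Lemma 2.1 (Race representation).** *For all scores, $H\preceq P$. For every set $A$ and pair $a\ne b$, with $0/0=0$,*
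$$
\mathbf 1_A^\top H\mathbf 1_A=\mathbb E\int_0^\infty\frac{W_AW_{A^c}}{W_A+W_{A^c}}\,dt, \tag{2}
$$
$$
h_{ab}\ge\int_0^\infty\frac{f_af_b}{w_a+w_b+f}\,dt . \tag{3}
$$

Appendix A gives the derivation.

**Definition 2.2 (Optimal coefficient).** For $M\ge0$, let $\beta_K(M)$ be the smallest $\beta\ge0$ such that $H^+\preceq\beta L^++MP$ for every $r\in\mathbb R^K$.

By (1), $\beta_K(M)\le K-1$. Taking largest eigenvalues in the definition gives
$$
\frac1\gamma\le\frac{\beta_K(M)}{\lambda}+M. \tag{4}
$$
We abbreviate $\rho_K=\mathcal H_{K-1}/(K-1)$.

## 3 Mirror Images: One Graph, Two Curvatures

Our extremal groups have only two score levels.

**Lemma 3.1 (Two-level groups).** *Let $n\ge1$ candidates have weight $1$, and let the other $m=K-n\ge1$ have weight $\varepsilon\in(0,1]$. Then*
$$
\lambda=\frac{K\varepsilon}{(1+\varepsilon)^2},\qquad
\gamma\le\frac{K\varepsilon}{n}\min\Big\{\mathcal H_n,\ 1+\log_+\frac{n}{m\varepsilon}\Big\}.
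$$
*If $n=1$, then every $h_{ab}\ge\varepsilon/(1+K\varepsilon)^2$, and $\gamma\ge K\varepsilon/(1+K\varepsilon)^2$.*

For $t>0$, the groups $te_1$ and $-te_1$ have the same graph, but the lemma gives
$$
\gamma(te_1)\ge\frac{Ke^{-t}}{(1+Ke^{-t})^2},\qquad \gamma(-te_1)\le\rho_KKe^{-t}. \tag{5}
$$
In the limit of weak connectivity, the low outlier is exactly the worst case.

**Theorem 3.2 (Exact coefficient at every group size).** *For every $K\ge2$ and $M\ge0$, we have $\beta_K(M)\ge1/\rho_K$. Equality holds for all $M$ above a finite threshold $M_K$. Moreover,*
$$
\lim_{x\downarrow0}\ \inf_{r:\ \lambda(r)\le x}\ \frac{\gamma(r)}{\lambda(r)}=\frac{\mathcal H_{K-1}}{K-1}.
$$

The limits for $K=3,4,5,6$ are $\frac34,\frac{11}{18},\frac{25}{48},\frac{137}{300}$. The case $K=3$, with its low-outlier example, is due to Goswami (2026).

Across a wide score gap, $L$ counts the *sum* of the mean finishing times above the gap, while $H$ counts the mean of their *maximum*. Convexity shows that the ratio is smallest when those candidates are tied. Appendix B gives the proof.

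## 4 Why Edgewise Bounds Cannot Give the Logarithm

At equal scores $L=\frac K4P$, while $H\preceq P$. Any inequality $cL\preceq H$ valid for all scores therefore has $c\le4/K$. The same holds for any uniform lower bound on exposure. Sharpening (1) and repeating the original selection argument can thus gain at most a factor of four.

Theorem 3.2 is not sufficient either, because it does not control $M_K$. Selection involves groups with $\lambda$ of order one. For such groups, (4) gives the desired bound only if $M=o(K/\log K)$. We need an argument that discards the poorly exposed edges at a small additive cost, however many score levels are present.

## 5 Beyond Edgewise Comparison: The Optimal Trade-off

**Theorem 5.1 (Optimal covariance comparison).** *Whenever $M_0\le M\le K$,*
$$
\log M-14\log\log M\ \le\ \frac{K}{\beta_K(M)}\ \le\ \log M+4\log\log M .
$$

The right inequality comes from a two-level group with about $K/\log M$ candidates on the lower level. The left inequality follows by duality (Appendix D) from the next statement.

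**Proposition 5.2 (Flattening a direction).** *Let $\ell\ge\ell_0$ and $K\ge2\ell^6e^\ell$. For all $r,v\in\mathbb R^K$ there is $u\in\mathbb R^K$ with*
$$
u^\top Lu\le\Big(1+\frac C\ell\Big)\frac K\ell\,v^\top Hv,\qquad
\|u-v\|^2\le C\ell^{11}e^\ell\,v^\top Hv .
$$

The proof follows a weighted mean of $v$ over the surviving candidates. While the race is crowded, this mean can move only by spending Fisher energy, so the values it visits form a short set. We collapse that set and make $u$ constant around each crowd. A crowd of weight $w$ stays in the race until time $\ell/w$, which is $\ell$ times the mean lifetime of one member. This accounts for the factor $\ell$. Appendix C gives the details.

**Corollary 5.3 (Saturated sandwich).** *Let $F=L(I+L/\log K)^{-1}$. For $K\ge K_0$ and all scores,*
$$
\frac{\log K-16\log\log K}{K}\,F\ \preceq\ H\ \preceq\ \Big(1+\frac1{\log K}\Big)F .
$$
*Conversely, let $K\ge2$ and let $\widetilde F$ be any matrix-valued function of $L$. If $c_1\widetilde F\preceq H\preceq c_2\widetilde F$ for all scores, with $c_1,c_2>0$, then $c_1/c_2\le\rho_K$.*

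The graph therefore determines the whole Fisher operator within a factor $(1+o(1))K/\log K$, and no better. Varying $M$ gives the lower boundary of the attainable pairs $(\lambda,\gamma)$.

**Corollary 5.4 (Least curvature at given connectivity or range).**

*(a) Let $0<x\le K/4$ and $X=K/(1+x)$. If $X$ exceeds an absolute constant, then*
$$
\inf_{r:\ \lambda(r)\ge x}\gamma(r)=\frac xK\big(\log X+O(\log\log X)\big).
$$

*(b) Let $\Lambda=\min\{R,\log K\}$. If $\Lambda$ exceeds an absolute constant, then*
$$
\min_{r:\ \max_ar_a-\min_ar_a\le R}\gamma(r)=e^{-R}\big(\Lambda+O(\log\Lambda)\big).
$$

In these regimes, (1) gives only $x/(K-1)$ and $(1+o(1))e^{-R}$.

## 6 What Graph-Based Selection Can Achieve

### 6.1 Choosing one group

Consider a finite list of groups of size $K$. Each has estimated scores whose pairwise gaps are within $\delta\ge0$ of the true gaps, and $\delta=0$ is the case of known scores.

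A *graph rule* sees only the Laplacians built from the estimates and returns one group $S$, possibly at random. Its *guarantee* is the infimum, over all such lists, of $\mathbb E\,\gamma(S)/\max_{S'}\gamma(S')$. The greedy rule maximizes the estimated connectivity and breaks ties by list position. Put
$$\theta_K=\frac{\log K-17\log\log K}{K}.$$

**Theorem 6.1 (Greedy selection is asymptotically optimal among graph rules).**

*(a) For $K\ge K_0$, the greedy rule guarantees at least $e^{-2\delta}\theta_K$.*

*(b) For $K\ge2$, no graph rule guarantees more than $e^{-2\delta}\rho_K$.*

Both bounds equal $(1+o(1))e^{-2\delta}\log K/K$. The previous guarantee was $e^{-2\delta}/(K-1)$ (Goswami, 2026, Corollary 5.7 and Appendix L.2). Its dependence on $\delta$ is thus optimal, while its dependence on $K$ falls short by a factor $(1+o(1))\log K$.

### 6.2 Dividing a budget

Now let the scores of each group $S$ in a finite list depend on a shared parameter, with Jacobian $U_S$ at the truth. An allocation $\xi$, taken from a compact set of nonnegative weight vectors, has information $\sum_S\xi_SU_S^\top H_SU_S$.

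The goal is to maximize a criterion $\Phi$ of this matrix. We assume that $\Phi$ is continuous, nonnegative, monotone in the Loewner order and homogeneous of degree one. This covers the standard forms of A-, D- and E-optimality (Pukelsheim, 2006).

**Theorem 6.2 (Allocation benefits from saturation).** *Let all groups have size $K$, with graphs built from the true scores.*

*(a) For $K\ge K_0$, optimizing with $F_S$ in place of $H_S$ obtains at least a fraction $\theta_K$ of the optimum.*

*(b) For $K\ge2$, no rule that sees the groups only through the pairs $(L_S,U_S)$ guarantees more than $\rho_K$, even with randomization and a scalar parameter.*

*(c) For $K\ge2$, optimizing with $L_S$ in place of $H_S$ obtains at most a fraction $40/(K-1)$ of the optimum on some instance with $\Phi=\lambda_2$, two groups and $K+1$ candidates.*

Saturation preserves the ordering of single groups by connectivity, so greedy selection benefits from Corollary 5.3 without any change. When graphs are added, they should be saturated first. Appendix E proves both theorems.

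## 7 Related Work

**The reward-gap graph.** The closest work is Goswami (2026). The exposure factorization, the bounds (1), the greedy rule and its extension to estimated scores come from that paper, as does an additive sandwich for several groups. Our contribution is the comparison of inverses with an additive term, its optimal coefficient, and the sharp selection bounds that follow.

**PL estimation and dynamic range.** Hajek et al. (2014) compute the equal-score Fisher operator and bound estimation error with constants exponential in the score range. They observe much milder range dependence in simulations. Seshadri et al. (2020) obtain risk bounds that are tight up to range-dependent constants. Corollary 5.4(b) gives the asymptotically exact range dependence of the worst-case curvature of one complete ranking, but it is not a risk bound.

**Choosing comparisons.** Osting et al. (2014) choose pairwise data by maximizing algebraic connectivity. Lee et al. (2025) choose groups online using PL or pairwise uncertainty criteria and bound the suboptimality of the learned policy. We study the worst-case cost of substituting the pairwise operator for the listwise one.

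**Borrowed tools.** The bound $H\preceq P$ is the oracle argument of Hajek et al. (2014). Exponential holding times are the latent variables of Caron and Doucet (2012). Our running mean is a deterministic version of the risk-set mean of Cox (1972). That 1-Lipschitz maps reduce Laplacian energy is the contraction property of Dirichlet forms (Beurling and Deny, 1959).

## 8 Discussion and Conclusion

The reward-gap graph omits two features of a ranking: its information saturates, and its top and bottom behave differently. Saturation can be repaired from the graph alone. The asymmetry cannot, and to leading order it accounts for the entire remaining worst-case loss.

**What this means for design.** Among graph rules, greedy selection has the best worst-case guarantee to leading order in $K$. For allocation, the same is true after replacing $L$ by $L(I+L/\log K)^{-1}$.

**What remains unsettled.** The thresholds $M_0$ and $K_0$ are very large and have not been optimized. Our lower bounds on selection therefore give no numerical improvement at practical group sizes, although Theorem 3.2 and the ceiling $\rho_K$ hold for every $K$. We do not determine the exact greedy guarantee at general finite $K$. The impossibility results apply to rules limited to the graph, since a rule with signed scores can evaluate $H$ itself. We make no finite-sample or training claim.

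## References

- A. Beurling and J. Deny. Dirichlet spaces. *Proceedings of the National Academy of Sciences*, 45, 1959.
- F. Caron and A. Doucet. Efficient Bayesian inference for generalized Bradley–Terry models. *Journal of Computational and Graphical Statistics*, 21, 2012.
- D. R. Cox. Regression models and life-tables. *Journal of the Royal Statistical Society B*, 34, 1972.
- A. Goswami. Beyond group size: The spectral geometry of Plackett–Luce supervision. arXiv:2611.38105, 2026.
- B. Hajek, S. Oh and J. Xu. Minimax-optimal inference from partial rankings. *NeurIPS*, 2014.
- J. Lee, S. Yi and M. Oh. Preference-based reinforcement learning beyond pairwise comparisons: Benefits of multiple options. *NeurIPS*, 2025.
- R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.
- B. Osting, C. Brune and S. Osher. Optimal data collection for informative rankings expose well-connected graphs. *Journal of Machine Learning Research*, 15, 2014.
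- R. L. Plackett. The analysis of permutations. *Applied Statistics*, 24, 1975.
- F. Pukelsheim. *Optimal Design of Experiments*. SIAM, 2006.
- A. Seshadri, S. Ragain and J. Ugander. Learning rich rankings. *NeurIPS*, 2020.
- J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15, 1977.

## Appendix A: Race Identities and Two-Level Groups

*Proof of Lemma 2.1.* The likelihood score of $(T_1,\dots,T_K)$ with respect to $r$ has independent coordinates $1-w_aT_a$, each of variance one. The score of the ranking is the conditional expectation of this vector given the ranking. Hence $H\preceq I$, and $H=PHP\preceq P$.

Given the ranking, a stage with total active weight $W$ lasts an exponential time of mean $1/W$. If $a$ and $b$ are both active, the stage contributes $w_aw_b/W^2$ to their edge. Therefore
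$$
h_{ab}=\mathbb E\int_0^\infty\mathbf 1\{T_a>t,\ T_b>t\}\,\frac{w_aw_b}{W_{[K]}(t)}\,dt .
$$
Summing over $a\in A$ and $b\notin A$ gives (2). Conditional on $T_a,T_b>t$, the mean of $W_{[K]}(t)$ is at most $w_a+w_b+f(t)$. Jensen's inequality gives (3). ∎

*Proof of Lemma 3.1.* Since $\sum_{a<b}B_{ab}=KP$, a Laplacian whose edge weights are all at least $x$ dominates $KxP$. Let $A$ be the upper level and $v=P\mathbf 1_A$, so that $\|v\|^2=nm/K$. The lightest edges of $L$ are those between the levels, of weight $\varepsilon/(1+\varepsilon)^2$. This gives the lower bound on $\lambda$, and $v$ attains it.

The integrand in (2) is at most $m\varepsilon$. It vanishes after time $\max_{a\in A}T_a$, which has mean $\mathcal H_n$. It is also at most $W_A(t)$, which has mean $ne^{-t}$. Thus
$$
v^\top Hv\le m\varepsilon\mathcal H_n,\qquad
v^\top Hv\le\int_0^\infty\min\{m\varepsilon,ne^{-t}\}\,dt\le m\varepsilon\Big(1+\log_+\frac n{m\varepsilon}\Big). \tag{6}
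$$
Dividing by $\|v\|^2$ bounds $\gamma$.

If $n=1$, the first stage alone gives each edge at the top candidate a weight of at least $\varepsilon/(1+K\varepsilon)^2$. By (1), every other edge has weight at least $1/(4K)\ge\varepsilon/(1+K\varepsilon)^2$. ∎

## Appendix B: Proof of the Exact Coefficient

*Proof of Theorem 3.2.* Apply (4) to $-te_1$, multiply by $Ke^{-t}$, and let $t\to\infty$. By Lemma 3.1 and (5), this gives $\beta_K(M)\ge1/\rho_K$.

For the converse, order the weights as $w_1\ge\dots\ge w_K$ and put $\varepsilon_k=w_{k+1}/w_k\le1$. Below, $O_K$ hides constants depending only on $K$.

**Increment coordinates.** Let $Z:\mathbb R^{K-1}\to V_\perp$ be the inverse of $v\mapsto(v_k-v_{k+1})_k$. For $Y\in\{H,L\}$, put $\widehat Y=Z^\top YZ$, so that $Y^+=Z\widehat Y^{-1}Z^\top$. For $k\le l$, the entry $\widehat Y_{kl}$ is the total weight of the edges $(a,b)$ with $a\le k$ and $b>l$.

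By (1), an edge $a<b$ has weight between $w_b/(4Kw_a)$ and $w_b/w_a$. The upper bound gives $\widehat Y_{kl}=O_K(\varepsilon_k\varepsilon_l)$ for $k\ne l$. Keeping only consecutive edges gives $\widehat Y\succeq\operatorname{diag}(\varepsilon_k)/(4K)$, and hence
$$
|(\widehat Y^{-1})_{kl}|\le4K(\varepsilon_k\varepsilon_l)^{-1/2}. \tag{7}
$$

**Diagonal entries.** Fix $k$ and rescale the weights so that $w_k=1$. Put $s=\sum_{b>k}w_b\in[\varepsilon_k,K\varepsilon_k]$ and $\tau=\max_{a\le k}T_a$. Define
$$
d^L_k=s\sum_{a\le k}\frac1{w_a},\qquad d_k^H=s\,\mathbb E\tau .
$$
Both are at least $\varepsilon_k$. Since $\kappa_{ab}=(w_b/w_a)(1+w_b/w_a)^{-2}$, we have $\widehat L_{kk}=d_k^L+O_K(\varepsilon_k^2)$.

For $H$, use (2) with $A=[k]$. The integrand vanishes for $t\ge\tau$. For $t<\tau$ we have $W_A\ge1$, so the integrand lies between $W_{A^c}/(1+s)$ and $s$. The process $W_{A^c}$ is independent of $\tau$, and $\mathbb EW_{A^c}(t)\ge s-s^2t$. Therefore
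$$
\frac{s\,\mathbb E\tau-s^2\,\mathbb E\tau^2/2}{1+s}\le\widehat H_{kk}\le s\,\mathbb E\tau .
$$
As $\mathbb E\tau^2\le2K$, we obtain $\widehat H_{kk}=d_k^H+O_K(\varepsilon_k^2)$.

Write $T_a=E_a/w_a$ with standard exponentials $E_a$. Then $\mathbb E\tau$ is a symmetric convex function of $(1/w_a)_{a\le k}$, so replacing these numbers by their average cannot increase it. Since $\mathcal H_k/k$ decreases in $k$,
$$
d_k^H\ge\frac{\mathcal H_k}{k}\,d_k^L\ge\rho_K\,d_k^L . \tag{8}
$$

**Inversion.** We have shown that $\widehat Y=\Delta+\Xi$, where $\Delta=\operatorname{diag}(d_k^Y)$ and $\Xi_{kl}=O_K(\varepsilon_k\varepsilon_l)$ for all $k,l$. In the identity
$$
\widehat Y^{-1}=\Delta^{-1}-\Delta^{-1}\Xi\Delta^{-1}+\Delta^{-1}\Xi\,\widehat Y^{-1}\,\Xi\Delta^{-1},
$$
the second term has entries $O_K(1)$. So does the third, by (7) and $(\Delta^{-1}\Xi)_{ki}=O_K(\varepsilon_i)$.

With (8), this gives $\widehat H^{-1}\preceq\rho_K^{-1}\widehat L^{-1}+O_K(1)I$. Conjugating by $Z$ gives $H^+\preceq\rho_K^{-1}L^++M_KP$ for a finite $M_K$.

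Finally, (4) now gives $\lambda/\gamma\le1/\rho_K+M_K\lambda$. Together with the groups $-te_1$, this proves the stated limit. ∎

## Appendix C: Proof of the Flattening Proposition

*Proof of Proposition 5.2.* Write $\mathcal E=v^\top Hv$. Throughout, $\ell$ exceeds a sufficiently large absolute constant.

**Step 1: crowded times.** Partition the score axis into half-open cells of length $1/\ell$. Call a candidate *dense* if its cell contains at least $K/\ell^4$ candidates, and *sparse* otherwise. A unit interval meets at most $\ell+2$ cells, so it contains at most $2K/\ell^3$ sparse candidates. Hence, for every real $x$,
$$
\sum_{a\ \mathrm{sparse}}e^{-|r_a-x|}\le\frac{CK}{\ell^3}. \tag{9}
$$

Give each dense candidate $a$ the time window $[e^{-\ell}/w_a,\ \ell/w_a]$. Let $D$ be the union of these windows, which may be empty. At most $\ell^4$ cells contain dense candidates. The windows from one cell lie in an interval of logarithmic length $\ell+\log\ell+1/\ell\le2\ell$. Thus
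$$
\int_D\frac{dt}t\le2\ell^5. \tag{10}
$$

If $t$ lies in the window of $a$ and $j$ is in the cell of $a$, then $w_jt\in[e^{-\ell-1/\ell},\ell+2]$. On that interval $xe^{-x}\ge e^{-\ell}/2$. Summing over the cell gives
$$
tf(t)\ge G:=\frac{Ke^{-\ell}}{2\ell^4}\ge\ell^2\qquad(t\in D). \tag{11}
$$
Splitting the candidates according to whether $w_at\le2\ell$, we obtain
$$
\sum_a(w_at)^2\frac{f_a(t)}{f(t)}\le4\ell^2+\frac{K(2\ell)^3e^{-2\ell}}{G}\le9\ell^2\qquad(t\in D). \tag{12}
$$

**Step 2: the running mean moves little.** Let $\nu=1+\ell^{-2}$ and define
$$
\varphi_a(t)=w_ae^{-\nu w_at},\quad \varphi=\sum_a\varphi_a,\quad
c(t)=\frac{\sum_a\varphi_av_a}{\varphi},\quad Q(t)=\sum_a\varphi_a\,(v_a-c)^2 .
$$
On $D$, (11) gives $f+w_a+w_b\le f\,e^{(w_a+w_b)t/\ell^2}$. By (3), it follows that $h_{ab}\ge\int_D\varphi_a\varphi_b/f\,dt$.

By (12) and Cauchy–Schwarz, $\sum_aw_at\,f_a/f\le3\ell$ on $D$. Since $e^{-x}\ge1-x$, this gives $\varphi\ge(1-3/\ell)f$ there. Using $\sum_{a<b}\varphi_a\varphi_b(v_a-v_b)^2=\varphi Q$, we conclude that
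$$
\int_DQ\,dt\le(1+C/\ell)\,\mathcal E . \tag{13}
$$

Differentiation gives $c'=-\nu\varphi^{-1}\sum_aw_a\varphi_a(v_a-c)$. By Cauchy–Schwarz, $\varphi_a\le f_a$, (12) and (11),
$$
c'(t)^2\le\nu^2\,\frac{\sum_aw_a^2f_a}{\varphi^2}\,Q\le\frac{C\ell^2}{t^2f}\,Q\le\frac{C\ell^2}{G}\,\frac{Q}{t}\qquad(t\in D).
$$
The Lebesgue measure of $c(D)$ is at most $\int_D|c'|\,dt$. By Cauchy–Schwarz, (10) and (13),
$$
|c(D)|^2\le\frac{C\ell^2}{G}\int_D\frac{dt}t\int_DQ\,dt\le\frac{C\ell^{11}e^\ell}{K}\,\mathcal E . \tag{14}
$$

**Step 3: collapsing its range.** Define
$$
\Psi(x)=\int_0^x\mathbf 1\{s\notin c(D)\}\,ds,\qquad y_a=\Psi(v_a).
$$
The map $\Psi$ is 1-Lipschitz and moves each point by at most $|c(D)|$. By (14),
$$
\|y-v\|^2\le C\ell^{11}e^\ell\,\mathcal E. \tag{15}
$$

For each connected component $J$ of $D$, the image $c(J)$ is an interval inside $c(D)$. Hence $\Psi\circ c$ has a constant value $z_J$ on $J$, and $|y_b-z_J|\le|v_b-c(t)|$ for $t\in J$. With $p_{bJ}=\int_J\varphi_b\,dt$, inequality (13) gives
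$$
\sum_J\sum_bp_{bJ}(y_b-z_J)^2\le(1+C/\ell)\,\mathcal E. \tag{16}
$$

**Step 4: defining $u$.** Let $\overline w_J$ and $\underline w_J$ be the largest and smallest weights of the dense candidates whose windows make up $J$. Then $J=[e^{-\ell}/\overline w_J,\ \ell/\underline w_J]$. Define the *block*
$$
N_J=\{a:\ \ell^{-2}\underline w_J\le w_a\le\ell^2\overline w_J\}.
$$
If $J$ comes before $J'$ in time, then $\overline w_{J'}<\underline w_Je^{-\ell}/\ell$. The weight interval defining $N_{J'}$ then lies strictly below that of $N_J$. In particular, the blocks are disjoint, and every dense member of $N_J$ has its window in $J$.

Call a candidate *free* if it lies in no block. Free candidates are sparse. Set
$$
u_a=z_J\quad(a\in N_J),\qquad u_a=y_a\quad(a\text{ free}).
$$

For $b\in N_J$ we have
$$
w_b\min J\le\ell^2e^{-\ell},\qquad w_b\max J\ge1/\ell. \tag{17}
$$
Thus $p_{bJ}\ge\int_{\ell^2e^{-\ell}}^{1/\ell}e^{-\nu x}dx\ge1/(2\ell)$, and (16) yields
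$$
\|u-y\|^2\le C\ell\,\mathcal E. \tag{18}
$$
Together, (15) and (18) prove the required bound on $\|u-v\|^2$.

It remains to bound $u^\top Lu$. Write each edge once as $(a,b)$ with $w_a\ge w_b$, breaking ties arbitrarily.

**Step 5: edges whose upper endpoint is free.** Let $a$ be free and $t\in[1/w_a,2/w_a]$. Since $xe^{-x}\le\min\{x,1/x\}$, we have $tf_j(t)\le2e^{-|r_j-r_a|}$ for every $j$. Because $a$ is free, $e^{-|r_j-r_a|}\le\ell^{-2}$ for every dense $j$. With (9), this gives $tf(t)\le CK/\ell^2$.

On this time interval, the denominator in (3) is therefore at most $Cw_aK/\ell^2$, and the numerator is at least $e^{-4}w_aw_b$. Hence
$$
h_{ab}\ge\frac{\ell^2}{CK}\,\frac{w_b}{w_a}\ge\frac{\ell^2}{CK}\,\kappa_{ab}.
$$

Since $u_a=y_a$ and $\Psi$ is 1-Lipschitz, $(u_a-u_b)^2\le2(v_a-v_b)^2+2(y_b-u_b)^2$. Also, (9) gives $\sum_{a\text{ free}}\kappa_{ab}\le CK/\ell^3$ for each $b$. By (18), these edges contribute at most
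$$
\frac{CK}{\ell^2}\,\mathcal E+\frac{CK}{\ell^3}\,\|u-y\|^2\le\frac{CK}{\ell^2}\,\mathcal E. \tag{19}
$$

**Step 6: edges whose upper endpoint lies in a block.** Let $a\in N_J$. If $b\in N_J$, the edge contributes nothing. Otherwise $w_b<\ell^{-2}\underline w_J$, a relation we write as $b\prec J$.

The members of $N_J$ with weight below $\underline w_J$ are sparse. Applying (9) to them at $x=\log(\ell^{-2}\underline w_J)$ gives
$$
\sum_{a\in N_J}\frac1{w_a}\le\frac K{\underline w_J}+\frac{\ell^2}{\underline w_J}\cdot\frac{CK}{\ell^3}=\Big(1+\frac C\ell\Big)\frac K{\underline w_J}.
$$
If $b\prec J$, then $w_bt\le1/\ell$ throughout $J$. The length of $J$ is at least $(\ell-1)/\underline w_J$. Hence $p_{bJ}\ge(1-C/\ell)\,\ell w_b/\underline w_J$. Since $\kappa_{ab}\le w_b/w_a$,
$$
\sum_{a\in N_J}\kappa_{ab}\le\Big(1+\frac C\ell\Big)\frac K\ell\,p_{bJ}\qquad(b\prec J).
$$
The edges of this step therefore contribute at most
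$$
\Big(1+\frac C\ell\Big)\frac K\ell\,\Sigma,\qquad \Sigma:=\sum_J\sum_{b\prec J}p_{bJ}(u_b-z_J)^2. \tag{20}
$$

We compare $\Sigma$ with (16). Only members of blocks can have $u_b\ne y_b$. If $b\in N_{J'}$ and $b\prec J$, then $J$ comes before $J'$ by the ordering of the blocks. By (17),
$$\sum_{J:\,b\prec J}p_{bJ}\le w_b\min J'\le\ell^2e^{-\ell}.$$
Minkowski's inequality, (16) and (18) now give
$$
\sqrt\Sigma\le\sqrt{(1+C/\ell)\,\mathcal E}+\sqrt{C\ell^3e^{-\ell}\,\mathcal E}\le(1+C/\ell)\sqrt{\mathcal E}.
$$
Adding (19) and (20) proves $u^\top Lu\le(1+C/\ell)(K/\ell)\,\mathcal E$. ∎

## Appendix D: Proofs for the Trade-off and Its Consequences

*Proof of Theorem 5.1.* Let $\ell=\log M-13\log\log M$. For large $M_0$ we have $\ell\ge\ell_0$ and $2\ell^6e^\ell\le M\le K$, so Proposition 5.2 applies. Denote its two coefficients by $A_1=(1+C/\ell)K/\ell$ and $A_2=C\ell^{11}e^\ell$.

For nonzero $d\in V_\perp$, take $v=H^+d$, so that $\mathcal E=v^\top Hv=d^\top H^+d=d^\top v$. With $u$ from the proposition, Cauchy–Schwarz gives
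$$
\mathcal E=(L^+d)^\top Lu+d^\top(v-u)\le\Big(\sqrt{A_1\,d^\top L^+d}+\sqrt{A_2}\,\|d\|\Big)\sqrt{\mathcal E}.
$$
Dividing by $\sqrt{\mathcal E}$ and squaring,
$$
d^\top H^+d\le(1+1/\ell)A_1\,d^\top L^+d+(1+\ell)A_2\,\|d\|^2 .
$$
For large $M_0$, the second coefficient is at most $CM/\log M\le M$. The first is at most $K/(\ell-C)\le K/(\log M-14\log\log M)$. This proves the left inequality.

For the right inequality, use Lemma 3.1 with $m=\lceil K/\log M\rceil$ and $\varepsilon=1/(M\log^2M)$. Then $K/n=1+O(1/\log M)$ and $n/(m\varepsilon)\le M\log^3M$, so $\gamma\le\varepsilon(\log M+3\log\log M+C)$. Multiplying (4) by $\varepsilon$ gives
$$
\frac1{\log M+3\log\log M+C}\le(1+\varepsilon)^2\,\frac{\beta_K(M)}K+\frac1{\log^2M}.
$$
Hence $K/\beta_K(M)\le\log M+3\log\log M+O(1)$, which suffices for large $M_0$. ∎

*Proof of Corollary 5.3.* Put $\eta=1/\log K$ and $b_K=(\log K-16\log\log K)/K$. Note that $F^+=L^++\eta P$.

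For $M=K/\log^2K$, Theorem 5.1 gives $\beta_K(M)\le1/b_K$, and we also have $M\le\eta/b_K$. So $H^+\preceq F^+/b_K$. On the other side, $H\preceq L$ and $H\preceq P$ give $F^+\preceq(1+\eta)H^+$. Inverting both inequalities on $V_\perp$ proves the sandwich.

For the converse, $\widetilde F$ takes the same value at $te_1$ and $-te_1$. Thus $H(-te_1)\succeq(c_1/c_2)H(te_1)$. Apply (5) and let $t\to\infty$. ∎

*Proof of Corollary 5.4.* (a) Take $M=X/\log^2X$, which is at most $K$ and at most $K/(x\log^2X)$. If $\lambda\ge x$, then (4) and Theorem 5.1 give
$$
\frac1\gamma\le\frac Kx\Big(\frac1{\log X-16\log\log X}+\frac1{\log^2X}\Big).
$$
This proves the lower bound on $\gamma$.

For the upper bound, use the two-level group with $m=\lceil K/\log X\rceil$ and with $\varepsilon\le1$ chosen so that $\lambda=x$. Since $x/K\le1/X$ and $K\ge X$, we have $\varepsilon=(x/K)(1+O(1/X))$ and $K/n=1+O(1/\log X)$.

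If $x\le1$, then $K\le2X$ and $\mathcal H_n\le1+\log(2X)$. If $x>1$, then $\varepsilon\ge1/(2X)$ and $n/(m\varepsilon)\le2X\log X$. In both cases Lemma 3.1 gives the claim.

(b) Put $x=Ke^{-R}/(1+e^{-R})^2$. A group of range at most $R$ has every $\kappa_{ab}\ge x/K$, and so $\lambda\ge x$. The example in (a) has range exactly $R$. Finally, $\log X=\Lambda+O(1)$ and $x/K=e^{-R}(1+O(e^{-\Lambda}))$, so (a) gives the result. ∎

## Appendix E: Proofs for Selection and Allocation

Keep $\eta$ and $b_K$ as in Appendix D. For large $K$, we have $b_K/(1+\eta)\ge\theta_K$.

*Proof of Theorem 6.1.* (a) Let $S$ be the greedy choice and $S^\star$ the best group. As in Goswami (2026, Appendix L.2), $\log\kappa_{ab}$ is 1-Lipschitz in the gap, so each estimated Laplacian lies between $e^{-\delta}L$ and $e^\delta L$. Hence $\lambda(S)\ge e^{-2\delta}\lambda(S^\star)$.

The function $\psi(x)=x/(1+\eta x)$ is increasing, and $\psi(qx)\ge q\psi(x)$ for $0\le q\le1$. Since $\lambda_2(F)=\psi(\lambda)$, Corollary 5.3 gives
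$$
\gamma(S)\ge b_K\,\psi(\lambda(S))\ge e^{-2\delta}b_K\,\psi(\lambda(S^\star))\ge\frac{e^{-2\delta}b_K}{1+\eta}\,\gamma(S^\star).
$$

(b) Let $t>\delta$ and take $N$ disjoint groups. One good group has true scores $(t-\delta)e_1$ and estimate $te_1$. The others have true scores $-(t+\delta)e_1$ and estimate $-te_1$.

The rule's input does not depend on the position of the good group. For some position, the rule therefore selects it with probability at most $1/N$. By (5), the expected fraction obtained is then at most
$$
\frac1N+e^{-2\delta}\rho_K\big(1+Ke^{\delta-t}\big)^2 .
$$
Let $N,t\to\infty$. ∎

*Proof of Theorem 6.2.* (a) Congruence and nonnegative sums preserve the Loewner order. By Corollary 5.3 and the assumptions on $\Phi$, the true objective lies between $b_K$ and $1+\eta$ times the surrogate objective at every allocation. A surrogate maximizer thus obtains at least a fraction $b_K/(1+\eta)$ of the optimum.

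(b) Take a scalar parameter $\vartheta$ with true value $0$, let $\Phi(x)=x$, and let $\xi$ range over probability vectors. One of $N$ groups has scores $(\vartheta+t)e_1$, and the others have $(\vartheta-t)e_1$. All the pairs $(L_S,U_S)$ coincide.

By Lemma 3.1, the good group has information at least $(K-1)e^{-t}/(1+Ke^{-t})^2$. By (6), each other group has at most $\mathcal H_{K-1}e^{-t}$. For some position of the good group, its expected share of the budget is at most $1/N$. Let $N,t\to\infty$.

(c) Take candidates $0,1,\dots,K$, with their scores as the parameter. Let $w_0=K$ and let all other weights equal $1$. Give a share $\xi\in[0,1]$ to the group $\{1,2,\dots,K\}$ and the share $1-\xi$ to $\{0,2,\dots,K\}$.

We use two facts. The union of the two groups is the complete graph on $K+1$ vertices with the edge $\{0,1\}$ removed, whose unweighted connectivity is $K-1$. Also, testing on a centered coordinate vector shows that $\lambda_2$ is at most $(K+1)/K$ times any weighted degree.

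Put $\kappa_0=K/(K+1)^2$. In the combined reward-gap graph, edges at $0$ have weight $(1-\xi)\kappa_0$, edges at $1$ have weight $\xi/4$, and all others have weight $1/4$. At $\xi=4\kappa_0$, the connectivity is at least $(1-4\kappa_0)\kappa_0(K-1)$. At every $\xi$, the degree of vertex $0$ bounds it by $\frac{K+1}K(1-\xi)\kappa_0(K-1)$. Every maximizer therefore satisfies
$$
\xi\le4\kappa_0+\frac1{K+1}\le\frac5{K+1}.
$$

By $H\preceq P$, the Fisher degree of vertex $1$ is at most $\xi$. The true curvature of such an allocation is thus at most $5/K$.

At $\xi=\frac12$, Lemma 3.1 with $\varepsilon=1/K$ and (1) show that every edge of the union has Fisher weight at least $1/(8K)$. The optimal curvature is therefore at least $(K-1)/(8K)$, and the ratio is at most $40/(K-1)$. ∎
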